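\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\est}{\operatorname{est}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\op}[1]{\textnormal{\textsc{#1}}}

\title{Space-optimal Quantile Summaries under Arbitrary Merges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantile summary is mergeable if the summaries of two datasets can be
combined into an equally accurate summary of their union. The optimal
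streaming summaries, due to Greenwald and Khanna and to Karnin, Lang and
Liberty, are not known to be mergeable, and it has been open whether their
sizes can be attained under arbitrary merges. We resolve both questions. We
give a randomized mergeable summary of the optimal size
$O(\eps^{-1}\log\log(1/\delta))$, and a deterministic one of the optimal size
$O(\eps^{-1}\log(\eps N))$ when a bound $N$ on the number of items is given.
Without such a bound, we prove that deterministic merging is strictly harder
than streaming, and we characterize the achievable sizes. A variant of the
randomized summary stays accurate when the items and the merges are chosen
adaptively. The randomized construction builds on an idea from multiclass
calibration: when groups only merge, one pool of samples per group size is
enough to keep replacing old estimates with fresh ones.
\end{abstract}

\section{Introduction}

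Quantiles are among the most common descriptions of a large dataset. A
quantile summary of $n$ items from an ordered universe stores a few of the
items and estimates, for any query $y$, how many items are at most $y$, with
additive error $\eps n$. When the data is spread over many machines or time
periods, the summary has to be assembled from summaries of the parts. Agarwal
et al.\ \cite{ACH13} formalized this requirement as \emph{mergeability}: the
size and the error must stay under control for every order in which summaries
are combined. A stream is the special case in which every merge adds one item.

Merging raises two difficulties. The first is that errors accumulate. Every
merge has to discard information, and in a balanced merge tree all of the data
is compressed again each time the size doubles. The second is adaptivity. A
user who builds a hierarchy of groups may inspect their quantiles before
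deciding what to merge next. The merge tree then depends on the random choices
of the summary, and analyses in which random errors cancel no longer apply.

For streams, the space complexity of comparison-based summaries is known. The
deterministic summary of Greenwald and Khanna \cite{GK01} stores
$O(\eps^{-1}\log(\eps n))$ items, which is optimal \cite{CV20}. The randomized
summary of Karnin, Lang and Liberty \cite{KLL16} answers a query with failure
probability $\delta$ and stores $O(\eps^{-1}\log\log(1/\delta))$ items, which
is optimal for small enough $\delta$ \cite{KLL16,CV20}. The first summary is
only known to support a restricted, one-way form of merging \cite{ACH13}, and
the second uses the first as a component. Under arbitrary merges, the best
bounds we are aware of are $O(\eps^{-1}\log^2(\eps N))$ for deterministic
summaries of at most $N$ items \cite{MRL98,GK04}, and
$O(\eps^{-1}(\log\log(1/\delta))^2)$ for randomized ones \cite{KLL16}. These
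works left open whether the extra factors are necessary. Our goal is a summary
with the following two properties:
\begin{enumerate}
\item It is accurate under every merge tree, and as small as the best
streaming summary.
\item With little additional space, it is accurate even if the items and the
merges depend on its earlier answers.
\end{enumerate}
In this work, we construct such a summary.

\begin{thm}[Informal version of Theorem \ref{thm:main}]
There is a mergeable quantile summary with error $\eps n$ that stores
\begin{enumerate}
\item $O(\eps^{-1}\log\log(1/\delta))$ items, for any number of input items,
and answers each query correctly with probability $1-\delta$, or
\item $O(\eps^{-1}\log\log(N/\delta)+\log N)$ items, and with probability
$1-\delta$ answers all queries correctly when up to $N$ items are inserted and
merged adaptively.
\end{enumerate}
\end{thm}

We also settle the deterministic question (Theorem \ref{thm:det}). Up to
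constant factors, a deterministic comparison-based mergeable summary can store
$s(n)$ out of $n$ items if and only if $\sum_j 1/s(2^j)\le\eps$, where $2^j$
ranges over the possible dataset sizes above $1/\eps$. If at most $N$ items
will ever be merged, this gives the Greenwald--Khanna bound
$O(\eps^{-1}\log(\eps N))$. If no bound is known and $\eps$ is a small
constant, then $O(\log n\,(\log\log n)^2)$ items suffice but
$O(\log n\log\log n)$ do not, whereas $O(\log n)$ suffice for streams.

\subsection{Our techniques}

Our starting point is the calibration algorithm of Bairaktari and Nguyen
\cite{BN25}, which needs statistics for groups of bins that are merged
adaptively. It writes every group as a disjoint union of a few canonical
subgroups of geometrically increasing sizes. When a subgroup is formed, it is
estimated afresh from a pool of samples reserved for its size, so earlier
errors are not inherited. Subgroups of one size never overlap, which is why a
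single pool can serve all of them in spite of the adaptivity.

We apply this scheme to groups of items, with size classes $B^t$ for
$B\approx\log(1/\delta)$. The obstacle is that a summary has no samples on the
side. It must carry its share of the pool of every size class that it might
reach, and a full-size sketch for each class would cost a factor of
$\log_B N$. We show that the shares can shrink geometrically in both
directions from the current class. A much larger class tolerates a coarse
share because the unbiased errors of many groups will average out. A much
smaller class tolerates one because it accounts for few items. Each share is
opened once and then consumed, so unlike \cite{BN25} we add no noise.

Between two refreshes, a group grows by a factor polynomial in $B$ and is
maintained deterministically. A second ingredient makes this cost
$O(\eps^{-1}\log B)$ items rather than $O(\eps^{-1}\log^2B)$. Every stored
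item has a capacity, which limits the weight it may absorb from its neighbors.
Raising all capacities by one increases the error by at most one. Streaming
summaries raise the capacities on a schedule determined by $n$. We raise them
only when the memory is full and no neighbor can be absorbed. At such a moment
the sum of the inverse capacities is large, so the raise substantially
increases the sum of their logarithms. This potential is additive under
merges, and hence the shape of the merge tree plays no role.

For the lower bound, we plot the uncertainty of a summary against the rank.
Merging two suitably interleaved copies of the summary moves the area under
this curve at least halfway to the area under its concave envelope. With $s$
stored items, the two areas differ by $\Omega(1/s)$.

\subsection{Related work}

The closest works are \cite{ACH13,KLL16,GSWY24}. The first gives a randomized
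mergeable summary of size $O(\eps^{-1}\log^{3/2}(1/\eps))$ for constant
failure probability, which \cite{KLL16} improves. Our procedure \op{Thin} is a
weighted version of the compactors of \cite{ACH13,KLL16}, with the
geometrically varying buffer sizes and the sampler of \cite{KLL16}. Gribelyuk
et al.\ \cite{GSWY24} simplified the Greenwald--Khanna summary by letting an
item be absorbed by an older neighbor on either side. Our absorption rule, and
the counting of stored items by a harmonic sum, follow their work on streams.
What is new in our deterministic summary is the rule for raising capacities
and its analysis under merges. Shifting a barrier to control a sum of
reciprocals is familiar from \cite{BSS12}.

Decomposing a set as a counter decomposes an integer goes back to Bentley and
Saxe \cite{BS80}, and underlies the summaries of \cite{MRL98,GK04}. In
adversarially robust streaming, keeping randomness hidden until it is used
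once is known as sketch switching \cite{BJWY20}, and \cite{WZ21} saves space
by estimating smaller pieces less accurately. Sampling gives robust quantiles
for streams, with a size that depends on the universe \cite{BY20}. These works
on robustness concern a single stream and not adaptively chosen merges.

If the items are integers from a bounded universe, the q-digest \cite{SBAS04}
is deterministic and mergeable, with size proportional to the logarithm of the
universe size. In that setting, \cite{GSW24} beats the comparison-based bounds
for streams. Our lower bound does not apply to such summaries.

\section{Preliminaries}\label{sec:prelim}

Items come from a totally ordered universe. For a multiset $X$, we write
$\rank_X(y)$ for the number of items of $X$ that are at most $y$. Logarithms
are in base $2$ unless indicated otherwise.

A \emph{mergeable summary} has three operations. \op{New} creates the summary
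of one item. \op{Merge} consumes two summaries and returns a summary of their
multiset union. \op{Query} estimates a rank. We call the multiset behind a
summary its \emph{group}. The \emph{size} of a summary is the number of items
it stores between operations. Our summaries keep $O(1)$ integers per stored
item. A summary is \emph{comparison-based} if it consists of some input items
and an auxiliary state, and the operations access items and queries only by
comparing them.

An \emph{adaptive adversary} chooses each operation, and each new item, after
seeing the answers to all of its earlier queries. It does not see the internal
state.

A \emph{list} $L$ is a sequence of records sorted by value. A record $z$ has a
value $v_z$, which is an item, and a positive integer weight $w_z$. We write
$\wt(L)$ for the total weight and $\est(L,y)$ for the weight of the records
with $v_z\le y$. In a \emph{capacitated list}, each record also has a positive
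integer capacity $c_z$.

We use the following concentration inequality.

\begin{lem}[Freedman \cite{Fre75}]\label{lem:freedman}
Let $M_0=0,M_1,\ldots,M_r$ be a martingale whose increments are at most $b$ in
absolute value, and whose conditional variances always sum to at most $V$.
Then for every $a>0$,
\[
\Prob[|M_r|\ge a]\le2\exp\left(-\frac{a^2}{2V+2ab/3}\right).
\]
\end{lem}

\section{Quantile Summaries under Arbitrary Merges}\label{sec:main}

\begin{defn}
The summary of a group $X$ is \emph{$\eps$-accurate at $y$} if
$|\op{Query}(y)-\rank_X(y)|\le\eps|X|$. It is \emph{$\eps$-accurate} if this
holds for every $y$.
\end{defn}

Our main result is the following.

\begin{thm}\label{thm:main}
Fix $\eps,\delta\in(0,1)$.
\begin{enumerate}
\item There is a comparison-based mergeable summary of size
$O(\eps^{-1}\log\log(4/\delta))$ such that, for every fixed input, merge tree
and query $y$, the final summary is $\eps$-accurate at $y$ with probability at
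least $1-\delta$.
\item For every $N$, there is a comparison-based mergeable summary of size
\[
O\left(\frac1\eps\log\log\frac{4N}{\delta}
+\frac{\log N}{\log\log(4N/\delta)}\right)
\]
such that, against every adaptive adversary that creates at most $N$ items,
with probability at least $1-\delta$ all summaries ever formed are
$\eps$-accurate.
\end{enumerate}
Both size bounds hold with probability $1$.
\end{thm}

The deterministic component of the construction is optimal on its own.

\begin{thm}\label{thm:det}
Fix $\eps\in(0,1/12]$, a bound $N\in\mathbb N\cup\{\infty\}$ on the number of
items, and a nondecreasing integer function $s(n)\ge6/\eps$. Let
\[
\sigma=\sum_{j:\ 1/\eps\le2^j\le N}\frac1{s(2^j)}.
\]
If $\sigma\le\eps/4$, there is a deterministic comparison-based mergeable
summary that is always $\eps$-accurate and has size at most $s(n)$ on groups
of $n$ items. If $\sigma>100\eps$, there is no such summary for real items.
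\end{thm}

For finite $N$, the constant $s=\lceil(6/\eps)(1+\log(1+\eps N))\rceil$ has
$\sigma\le\eps/4$. For $N=\infty$, let $\ell=\log(4+\eps n)$. Then
$s(n)=\lceil C\eps^{-1}\ell\log^2\ell\rceil$ has $\sigma\le\eps/4$ for a large
constant $C$, while $\sigma$ diverges whenever
$s(n)=O(\eps^{-1}\ell\log\ell)$.

Algorithm \ref{alg:lists} contains the operations on lists. \op{Shrink} is
deterministic and acts on capacitated lists. \op{Thin} is randomized and acts
on plain lists. Both preserve the total weight. Consecutive raises can be
carried out in one step, so all operations take time polynomial in the number
of records.

\begin{algorithm}[t]
\caption{Operations on Lists}\label{alg:lists}
$\op{Create}(L,c)$: give capacity $c$ to every record of $L$.

\smallskip
$\op{Union}(L,L')$: merge the two sorted lists, preserving the order within
each.

\smallskip
$\op{Shrink}(L,s)$: while $L$ has more than $s$ records:

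\quad If two adjacent records satisfy $w_z+w_{z'}\le\max(c_z,c_{z'})$:

\qquad Name them so that $c_z\ge c_{z'}$, add $w_{z'}$ to $w_z$, and delete
$z'$ \hfill// absorption

\quad Else: add $1$ to every capacity in $L$ \hfill// raise

\smallskip
$\op{Fuse}(z,z')$: replace $z,z'$ by one record of weight $w_z+w_{z'}$.

\quad Its value is $v_z$ with probability $w_z/(w_z+w_{z'})$, and $v_{z'}$
otherwise.

\smallskip
$\op{Thin}(L,m,k)$: call a record \emph{tiny} if its weight is less than
$m/k^2$.

\quad While there are two tiny records: fuse them

\quad For $h=0,1,2,\ldots$, with $\kappa_h=k\sqrt{2^hk/m}$:

\qquad If more than $\kappa_h$ records are not tiny and have weight in
$[2^h,2^{h+1})$:

\qquad\quad In sorted order, fuse the 1st with the 2nd, the 3rd with the 4th,
etc. \hfill// compaction
\end{algorithm}

Algorithm \ref{alg:summary} is the randomized summary. For the analysis, every
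item has a \emph{tier}, which is initially $0$. Within a group, $P_t$ denotes
the items of tier $t$ and $Q_t$ the items of tier less than $t$. For each size
class $t$, a capacitated list $D_t$ represents $P_t$, and only these lists are
used to answer queries. For $t\ge1$, the \emph{pool} of class $t$ represents
$Q_t$. It consists of a plain list $K_t$ and a capacitated list $H_t$.

Items first collect in $K_t$. Once there are more than $B^{t-1}$ of them,
$K_t$ is flushed into $H_t$. We call the items represented by a flushed list a
\emph{batch}. When $|Q_t|$ reaches $B^t$, all of $Q_t$ is \emph{promoted} to
tier $t$, and we call it a \emph{block} of class $t$. The pool then moves into
$D_t$, and the earlier estimates for these items are discarded together with
their errors.

\begin{algorithm}[t]
\caption{Mergeable Quantile Summary}\label{alg:summary}
\textbf{Parameters:} $k=64/\eps$, an integer $B\ge8$, and
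$I=\lceil\log_Bk\rceil$.

For a group of $n$ items, let $j=\lfloor\log_Bn\rfloor$. For each class
$t\ge0$, let $i_t=\max(0,j-t)$ and
\[
k_t=k/2^{i_t},\qquad
s_t=\left\lceil2k_t\left(1+\ln(1+2^{i_t}B^2)\right)\right\rceil,\qquad
c_t=\left\lceil B^{t-1}/k\right\rceil .
\]
Class $t$ is \emph{kept} if $i_t\le I$. Class $0$ has no pool.

\smallskip
$\op{New}(x)$: $D_0\gets\op{Create}(\{(x,1)\},1)$, and $K_t\gets\{(x,1)\}$ for
$t\ge1$. All other lists are empty.

\smallskip
$\op{Flush}(t)$: if $K_t$ is not empty,
$H_t\gets\op{Union}(H_t,\op{Create}(K_t,c_t))$ and $K_t\gets\emptyset$.

\smallskip
\op{Merge}: compute the parameters for the combined group, and drop the
classes that are not kept.

\quad For each kept $t$: set each of $D_t,H_t,K_t$ to the union of the two
corresponding input lists

\quad For each kept $t\ge1$:

\qquad $\op{Thin}(K_t,2B^{t-1},k_t)$

\qquad If $\wt(K_t)>B^{t-1}$: $\op{Flush}(t)$

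\quad If some kept $t\ge1$ has $\wt(H_t)+\wt(K_t)\ge B^t$, then for the
largest such $t$: \hfill// promotion

\qquad $\op{Flush}(t)$, \ $D_t\gets\op{Union}(D_t,H_t)$, \ $H_t\gets\emptyset$

\qquad Empty all lists of the classes below $t$

\quad For each kept $t$: $\op{Shrink}(D_t,s_t)$ and $\op{Shrink}(H_t,s_t)$

\smallskip
$\op{Query}(y)$: return the sum of $\est(D_t,y)$ over the kept classes.
\end{algorithm}

As written, the algorithm has infinitely many classes. We call a class $t\ge1$
\emph{dormant} if $n\le B^{t-1}$. In a dormant class, $K_t$ represents the
whole group and the other lists are empty. The two parts of Theorem
\ref{thm:main} use two variants, which treat these classes differently.
\begin{enumerate}
\item In the \emph{shared variant}, all dormant classes use a single list
$K_*$. A merge takes the union of the two lists $K_*$ and calls
$\op{Thin}(K_*,n,k)$. If $t$ is dormant in an input but not in the output, a
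copy of that input's $K_*$ serves as its $K_t$.
\item In the \emph{independent variant}, there are only the classes
$t\le\log_BN$, and each has its own lists and its own coins.
\end{enumerate}

The analysis occupies four subsections. Lemmas \ref{lem:error},
\ref{lem:raises} and \ref{lem:det-upper} concern the deterministic lists.
Lemmas \ref{lem:structure}, \ref{lem:thin} and \ref{lem:good} show that the
pools give good estimates. Lemmas \ref{lem:accuracy} and \ref{lem:size} bound
the error and the size of the summary, and Lemma \ref{lem:lower} is the lower
bound. The proofs appear in the Appendix.

\subsection{Correctness of the Deterministic Lists}\label{subsec:det}

Consider a capacitated list $L$ built by \op{Create}, \op{Union} and
\op{Shrink}. Its \emph{inputs} are the weighted items passed to \op{Create} in
its history. Define $\gamma(L)$ as the number of raises in its history, plus
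$c-1$ for each call $\op{Create}(\cdot,c)$.

\begin{lem}\label{lem:error}
For every $y$, $\est(L,y)$ differs by at most $\gamma(L)$ from the weight of
the inputs that are at most $y$.
\end{lem}

Give each input $x$, of weight $w_x$, a \emph{virtual capacity} $c_x$. It is
the capacity with which $x$ was created, plus the number of raises so far in
lists that have $x$ as an input. It keeps growing after $x$ is absorbed.

\begin{lem}\label{lem:raises}
Just before each raise in $\op{Shrink}(L,s)$, the inputs of $L$ satisfy
$\sum_xw_x/c_x\ge s/2$. Moreover, suppose that $\wt(L)=n$, that all inputs
were created with capacity $c$, and that, for some $k>0$, every call to
\op{Shrink} had $s\ge2k(1+\ln(1+n/(kc)))$. Then the history of $L$ has at most
$n/k$ raises.
\end{lem}

These two lemmas already give the first half of Theorem \ref{thm:det}.

\begin{lem}\label{lem:det-upper}
In the setting of Theorem \ref{thm:det}, suppose that $\sigma\le\eps/4$.
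Create each item with weight $1$ and capacity $1$, and merge by \op{Union}
followed by $\op{Shrink}(\cdot,s(n))$. Then every list $L$ of weight $n\le N$
has $\gamma(L)\le\eps n$.
\end{lem}

\subsection{Correctness of the Pools}\label{subsec:pools}

We first record the combinatorial structure of Algorithm \ref{alg:summary}.

\begin{lem}\label{lem:structure}
The blocks of class $t$ that ever occur are pairwise disjoint. Each has at
least $B^t$ items and is a union of at most $3B$ batches of at most $2B^{t-1}$
items each. In every summary and for every kept class $t$, we have
$|Q_t|<B^t$, $\wt(D_t)=|P_t|<B^{t+1}$ and $k_t\ge8$. For $t\ge1$, $P_t$ is a
union of blocks of class $t$, and the inputs of $D_t$ are the flushed lists of
their batches.
\end{lem}

The next lemma shows that \op{Thin} is unbiased, and that it uses little space
when the weight is far below $m$.

\begin{lem}\label{lem:thin}
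Let $k\ge8$ and let $L$ be a list of weight $n\le m$.
\begin{enumerate}
\item After $\op{Thin}(L,m,k)$, the list has at most $1+6k(n/m)^{1/3}$
records.
\item Suppose that $L$ is built from a fixed multiset $X$ of unit-weight items
by a fixed sequence of unions and calls $\op{Thin}(\cdot,m',k')$, each with
$m'\le m$ and $k'\ge k$. Then $\est(L,y)-\rank_X(y)$ is the final value of a
martingale that starts at $0$, has increments at most $2m/k$ in absolute
value, and has conditional variances summing to at most $30(m/k)^2$.
\end{enumerate}
\end{lem}

For a block $\beta$, let $Z_\beta(y)$ be the weight at or below $y$ in the
flushed lists of its batches, minus $\rank_\beta(y)$. We call a summary
\emph{good at $y$} if
\[
|Z_\beta(y)|\le4^{i_t}B^t/k
\]
for every kept class $t\ge1$ and every block $\beta\subseteq P_t$ of class
$t$.

\begin{lem}\label{lem:good}
There is a constant $C$ such that the following hold.
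\begin{enumerate}
\item In the shared variant with $B=\lceil C\ln(4/\delta)\rceil$, for every
fixed input, merge tree and $y$, the final summary is good at $y$ with
probability at least $1-\delta$.
\item In the independent variant with $B=\lceil C\ln(4N/\delta)\rceil$,
against every adaptive adversary, with probability at least $1-\delta$ all
summaries are good at all $y$.
\end{enumerate}
\end{lem}

\subsection{Accuracy and Size of the Summary}\label{subsec:size}

\begin{lem}\label{lem:accuracy}
A summary that is good at $y$ is $\eps$-accurate at $y$.
\end{lem}

\begin{lem}\label{lem:size}
The size of the summary is $O(k\log B)$ in the shared variant, and
$O(k\log B+\log_BN)$ in the independent variant.
\end{lem}

Lemmas \ref{lem:good}, \ref{lem:accuracy} and \ref{lem:size} together prove
Theorem \ref{thm:main}.

\subsection{Optimality of the Deterministic Summary}\label{subsec:lower}

The lower bound uses only balanced merge trees, and it allows the auxiliary
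state to be arbitrarily large.

\begin{lem}\label{lem:lower}
Let $\eps\le1/12$. Suppose that a deterministic comparison-based mergeable
summary is $\eps$-accurate and has size at most $s(n)$ on all groups of
$n\le N$ reals. Then
\[
\sum_{j:\ 1/\eps\le2^j\le N/2}\frac1{s(2^j)+1}\le96\eps .
\]
\end{lem}

In Theorem \ref{thm:det} we have $s\ge6/\eps\ge72$, and $\sigma$ has at most
one more term than this sum. Hence any such summary has
$\sigma\le\frac{73}{72}\cdot96\eps+\eps/6\le100\eps$. With Lemmas
\ref{lem:error} and \ref{lem:det-upper}, this proves Theorem \ref{thm:det}.

\section{Conclusion}

We showed that arbitrary merges cost only a constant factor in space for
randomized quantile summaries, and for deterministic summaries with a known
bound on the number of items. Without such a bound, deterministic summaries
pay a slowly growing factor, which we characterized.

Against adaptive adversaries, our bound has the additive term
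$\log N/\log\log(4N/\delta)$, which comes from one stored item per dormant
class. It is of lower order when $\eps\le1/\log N$. We do not know whether it
is necessary for larger $\eps$.

\appendix

\section{Proofs from Subsection \ref{subsec:det}}

Throughout this section, every input is \emph{assigned} to a record. It starts
at its own record, and when that record is absorbed, it moves to the absorbing
record. We write $r(x)$ for the value of the record to which $x$ is assigned,
and we identify an input with its value in comparisons.

\begin{proof}[Proof of Lemma \ref{lem:error}]
Let $E^+(y)$ be the weight of the inputs with $x\le y<r(x)$, and let $E^-(y)$
be the weight of those with $r(x)\le y<x$. The error at $y$ is
$E^-(y)-E^+(y)$, so it suffices to bound both terms by $\gamma=\gamma(L)$.

For a record $z$, let $O^+(z)$ be the weight of the inputs $x<v_z$ assigned to
records after $z$. Let $O^-(z)$ be the weight of the inputs $x>v_z$ assigned
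to records before $z$. We claim that every record satisfies two invariants:
\begin{enumerate}
\item[(a)] the inputs assigned to $z$, other than its own, weigh at most
$c_z-1$;
\item[(b)] $O^+(z)\le\gamma+1-c_z$ and $O^-(z)\le\gamma+1-c_z$.
\end{enumerate}

First, the invariants imply $E^\pm(y)\le\gamma$. If no record has value above
$y$, then $E^+(y)=0$. Otherwise, let $z$ be the first such record. An input
counted in $E^+(y)$ is smaller than $v_z$ and is assigned to $z$ or to a later
record. Hence $E^+(y)\le(c_z-1)+O^+(z)\le\gamma$. For $E^-(y)$, argue in the
same way with the last record whose value is at most $y$.

We now check the invariants by induction on the operations. After
$\op{Create}(\cdot,c)$, all the weights in (a) and (b) are $0$, and
$\gamma=c-1$. A raise adds $1$ to both $\gamma$ and $c_z$, so it preserves
both invariants.

When $z$ absorbs $z'$, the new weight of $z$ is at most $c_z$ and its own
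input weighs at least $1$, which gives (a). Since $z$ and $z'$ are adjacent,
no input moves from one side of a surviving record to the other. Thus no
$O^\pm$ increases.

Finally, consider $\op{Union}(L,L')$ and a record $z$ of $L$. The inputs of
$L'$ that are added to $O^-(z)$ satisfy $r(x)\le v_z<x$, so they are counted
by $E^-(v_z)$ in $L'$. Those added to $O^+(z)$ satisfy $x<v_z\le r(x)$, so
they are counted by $E^+(y)$ in $L'$, where $y$ is the largest of them. By
induction, each increase is at most $\gamma(L')$, which is exactly the
increase in $\gamma$. The records of $L'$ are symmetric, and (a) is
unaffected.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:raises}]
If $x$ is assigned to $z$, then $c_x\le c_z$. Indeed, this holds at creation,
a raise adds $1$ to both sides, and an absorption keeps the larger capacity.

Before a raise there are at least $s+1$ records, so there are at least $s/2$
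disjoint pairs of adjacent records. No pair allows an absorption. Hence the
inputs assigned to a pair $z,z'$ contribute at least
$(w_z+w_{z'})/\max(c_z,c_{z'})>1$ to $\sum_xw_x/c_x$. This proves the first
claim.

For the second claim, let $\rho$ be the number of raises, and let $s$ be the
smallest parameter of a call to \op{Shrink}. An input takes part in at most
$\rho$ raises, at virtual capacities $c,c+1,\ldots$. Summing the first claim
over all raises gives
\[
\frac{\rho s}{2}\le n\sum_{a=0}^{\rho-1}\frac1{c+a}
\le n\left(1+\ln(1+\rho/c)\right).
\]
The function $\phi(u)=u/(1+\ln(1+u/c))$ is strictly increasing for $u\ge0$,
and we have shown $\phi(\rho)\le2n/s\le\phi(n/k)$. Therefore $\rho\le n/k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:det-upper}]
Here $\gamma$ is the number of raises. We prove $\gamma\le\eps n$ by induction
on the individual operations. Only raises need an argument.

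When a list of weight $n'$ is raised, charge $2/(c_x\,s(n'))$ to each of its
inputs $x$. By Lemma \ref{lem:raises}, the charges of one raise sum to at
least $1$. It therefore suffices to show that each input has been charged at
most $\eps$, up to and including the current raise.

An input is charged at most once at each virtual capacity $c=1,2,\ldots$.
Since $s\ge6/\eps$, the charges at $c=1$ and $c=2$ sum to at most $\eps/2$.
Consider a charge at $c\ge3$, in a list of weight $n'$. That list already had
at least $c-1$ raises in its history, so $c-1\le\eps n'$ by induction. Let $j$
satisfy $2^j\le(c-1)/\eps<2^{j+1}$. Then $1/\eps\le2^j\le n'\le N$, and the
charge is at most $2/(c\,s(2^j))$.

For a given $j$, put $u=\eps2^j$. The corresponding values of $c$ satisfy
$u\le c-1<2u$. There are at most $u+1$ of them and each is at least $u+1$, so
their reciprocals sum to at most $1$. The total charge is thus at most
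$\eps/2+2\sigma\le\eps$.
\end{proof}

\section{Proofs from Subsection \ref{subsec:pools}}

\begin{proof}[Proof of Lemma \ref{lem:structure}]
Tiers only increase, so an item is promoted to tier $t$ at most once. Hence
the blocks of class $t$ are disjoint.

We prove the remaining claims by induction on the merges, together with the
statements that the pool of a kept class $t\ge1$ represents exactly $Q_t$ and
that $\wt(K_t)\le B^{t-1}$. All of them hold for a single item. The quantity
$i_t$ never decreases as a group grows, so a class that is kept after a merge
was kept in both inputs. After the unions we therefore have $|Q_t|<2B^t$ and
$\wt(K_t)\le2B^{t-1}$, and the flush restores $\wt(K_t)\le B^{t-1}$.

A promotion in class $t$ adds the block $Q_t$ to $P_t$. It empties $Q_{t'}$
for $t'\le t$ and $P_{t'}$ for $t'<t$, and it changes none of the other sets.
The algorithm updates the lists in the same way. Since $t$ is the largest kept
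class with $|Q_t|\ge B^t$, afterwards $|Q_{t'}|<B^{t'}$ for all kept $t'$.
This inequality is trivial for $t'>\log_Bn$. As $P_t\subseteq Q_{t+1}$, we get
$|P_t|<B^{t+1}$.

A block has between $B^t$ and $2B^t$ items. Each of its batches has more than
$B^{t-1}$ items, except possibly the one flushed by the promotion. So it has
at most $2B+1\le3B$ batches. Finally, $B\ge8$ gives $2^I\le2k^{1/3}$, and
$k\ge64$ gives $k_t\ge k^{2/3}/2\ge8$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:thin}]
Say that a record is at level $h$ if its weight is in $[2^h,2^{h+1})$, and let
$x_h=2^hk/m$. Then $\kappa_h=k\sqrt{x_h}$ and $2^h\kappa_h=mx_h^{3/2}$. If
level $h$ has a record that is not tiny, then $2^{h+1}>m/k^2$, and so
$\kappa_h>\sqrt{k/2}\ge2$. Thus a compaction acts on at least $3$ records. It
fuses all but at most one of them into records at level $h+1$.

For the first part, at most one tiny record remains, and level $h$ ends with
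at most $\min(\kappa_h,n/2^h)=k\min(\sqrt{x_h},(n/m)/x_h)$ other records.
Splitting the sum at $x_h=(n/m)^{2/3}$ gives two geometric series, with total
at most
\[
k(n/m)^{1/3}\left(\frac1{1-2^{-1/2}}+2\right)\le6k(n/m)^{1/3}.
\]

For the second part, reveal the coins of the fusions in order, and track the
total weight at or below $y$. Consider a fusion with $v_z\le v_{z'}$. It
changes this weight only if $v_z\le y<v_{z'}$. In that case the change is
$w_{z'}$ with probability $w_z/(w_z+w_{z'})$, and $-w_z$ otherwise. It has
mean $0$, variance $w_zw_{z'}$, and absolute value at most $\max(w_z,w_{z'})$.

Tiny records weigh less than $m'/k'^2\le m/k^2$. The product $w_zw_{z'}$
counts the pairs of items that the fusion brings into one record for the first
time. Through fusions of tiny records, an item meets fewer than $2m/k^2$ other
items, because all of them lie in the result of its last such fusion. These
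fusions therefore contribute variance at most $nm/k^2\le(m/k)^2$.

The threshold for a compaction in $\op{Thin}(\cdot,m',k')$ is at least
$\kappa_h$. So a compaction at level $h$ requires $2^h\kappa_h<m$, that is,
$x_h<1$. Its records then weigh less than $2^{h+1}<2m/k$. It moves weight at
least $2^h\kappa_h/2$ above level $h$, and weight never moves down. Hence
there are at most $2x_h^{-3/2}$ compactions at level $h$. In each of them at
most one pair has $v_z\le y<v_{z'}$, which contributes variance at most
$4^{h+1}=4x_h^2(m/k)^2$. The total variance is at most
\[
\left(\frac mk\right)^2\left(1+8\sum_{h:\,x_h<1}\sqrt{x_h}\right)
\le30\left(\frac mk\right)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:good}]
All operations on lists preserve the total weight. So the flushes, the
promotions and all parameters are determined by the merge tree, and do not
otherwise depend on the coins.

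Fix the input and the merge tree. Let $\beta$ be a block of class $t$, and let
$i\le I$ be at least the value of $i_t$ when $\beta$ is promoted. Every call
to \op{Thin} in the history of a batch of $\beta$ has parameters
$m'\le2B^{t-1}$ and $k'\ge k/2^i$. This includes the calls on $K_*$ in the
shared variant, since they were made while class $t$ was dormant.

Let $u=2^{i+1}B^{t-1}/k$. The batches of $\beta$ are disjoint and so use
different coins. By Lemmas \ref{lem:structure} and \ref{lem:thin},
$Z_\beta(y)$ is the final value of a martingale with increments at most $2u$
and total conditional variance at most $90Bu^2$. We apply Lemma
\ref{lem:freedman} with $a=4^iB^t/k=2^iBu/2$ and obtain
\begin{equation}\label{eq:block}
\Prob\left[|Z_\beta(y)|>\frac{4^iB^t}{k}\right]
\le2\exp\left(-\frac{4^iB^2/4}{180B+\frac23 2^iB}\right)
\le2\exp\left(-\frac{2^iB}{800}\right).
\end{equation}

For the first part, $P_t$ consists of fewer than $B$ blocks, and it is empty
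for $t>j$. Apply \eqref{eq:block} to each of these blocks, with the value
$i=j-t$ of the final summary. The failure probability is at most
$\sum_{i\ge0}2B\exp(-2^iB/800)$, which is at most $\delta$ if $C$ is large
enough.

For the second part, let the adversary see all the lists $D_t$, which
determine all answers. In the independent variant, the contents of a pool
affect only the pools of the same class that are later built from it, until
one of these is promoted or discarded. We can therefore simulate the
interaction lazily without changing its distribution. We only record the
operations on pools, and when a block is promoted, we execute the recorded
operations of its class on its items.

The blocks of one class are disjoint, and different classes use different
coins. So none of these operations has been executed before, and their coins
are independent of everything that has happened so far. Condition on the
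interaction up to and including the request for the merge that promotes
$\beta$. The items of $\beta$ and their merge tree are then fixed, and
\eqref{eq:block} holds with $i$ equal to the current $i_t$.

The quantity $Z_\beta(y)$ depends on $y$ only through its position among the
items of $\beta$, which leaves at most $N+1$ cases. There are at most $N$
merges, each with at most one promotion. Hence, except with probability
$2N(N+1)e^{-B/800}\le\delta$, every block satisfies the required bound for all
$y$ when it is promoted. The bound only becomes weaker afterwards, because
$i_t$ never decreases.
\end{proof}

\section{Proofs from Subsection \ref{subsec:size}}

\begin{proof}[Proof of Lemma \ref{lem:accuracy}]
Let the group have $n$ items. The items whose tier is not a kept class are
ignored by \op{Query}. If there are any, they form $Q_{j-I}$, so there are
fewer than $B^{j-I}\le n/k$ of them.

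Consider a kept class $t=j-i$ with $i\ge0$. For $t\ge1$, the set $P_t$ has at
most $|P_t|/B^t$ blocks. Since the summary is good at $y$, the weight of the
inputs of $D_t$ at or below $y$ is within $4^i|P_t|/k$ of $\rank_{P_t}(y)$.
For $t=0$, the two are equal.

Next we bound $\gamma(D_t)$. For $t\ge1$, there are at most $3B|P_t|/B^t$
calls to \op{Create}, and each contributes $c_t-1<B^{t-1}/k$. For $t=0$, they
contribute $c_0-1=0$. In both cases the total is at most $3|P_t|/k$. The
formula for $s_t$ is nonincreasing in $i_t$, so every call to \op{Shrink} in
the history of $D_t$ had a parameter at least the current $s_t$. Also,
$|P_t|/(k_tc_t)\le2^iB^2$. Lemma \ref{lem:raises}, applied with $k_t$ and
$c_t$, shows that there are at most $2^i|P_t|/k$ raises. By Lemma
\ref{lem:error},
\[
\left|\est(D_t,y)-\rank_{P_t}(y)\right|
\le\frac{(4^i+3+2^i)|P_t|}{k}\le\frac{5\cdot4^i|P_t|}{k}.
\]
We have $|P_j|\le n$, and $|P_{j-i}|<B^{j-i+1}\le nB^{1-i}$ for $i\ge1$. Since
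$B\ge8$, the total error is at most
\[
\frac nk+\frac{5n}{k}\left(1+4\sum_{i\ge1}(4/B)^{i-1}\right)
\le\frac{46n}{k}\le\eps n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:size}]
A kept class that is not dormant has $j-I\le t\le j+1$. By Lemma
\ref{lem:thin}, it stores at most
$2s_t+1+6k_t=O(k2^{-i_t}(i_t+\log B))$ records. These bounds sum to
$O(k\log B)$.

In the shared variant, $K_*$ adds at most $1+6k$ records. In the independent
variant, a dormant class $t$ stores at most $1+6k(n/B^{t-1})^{1/3}$ records,
where $n\le B^{t-1}$. The first terms sum to at most $\log_BN$. The second
terms form a geometric series with sum $O(k)$.
\end{proof}

\section{Proofs from Subsection \ref{subsec:lower}}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
A \emph{configuration} consists of a group size $n$, an auxiliary state, and
the number $s$ of stored items. A \emph{realization} of it is a set of $n$
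distinct reals, with a merge tree, whose summary has this configuration. We
regard the stored items as sorted, and they divide the line into open
\emph{gaps} $0,\ldots,s$. Because the summary is comparison-based, the answer
to a query in a gap depends only on the configuration and the gap. Likewise,
the configuration after a merge, and the choice of the items that are
retained, depend only on the two configurations and on how their stored items
interleave.

\emph{The uncertainty curve.} Fix a realizable configuration with
$1/\eps\le n\le N$. Let $l_g$ and $u_g$ be the minimum and the maximum of
$\rank(y)/n$, over all realizations and all queries $y$ in gap $g$ that are
not input items. Both are nondecreasing in $g$, and accuracy gives
$u_g-l_g\le2\eps$. For $q\in[0,1]$, define
\[
T_g(q)=\min(q-l_g,\ u_g-q),\qquad f(q)=\max_gT_g(q).
\]
Then $f\le\eps$. In any one realization, every rank $0,\ldots,n$ is attained
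in some gap, so $f\ge0$ at all multiples of $1/n$. Since $f$ is $1$-Lipschitz,
$f\ge-1/(2n)\ge-\eps/2$.

The peak $(l_g+u_g)/2$ of $T_g$ is nondecreasing in $g$. So $T_{g'}-T_g$ is
nondecreasing in $q$ whenever $g<g'$. It follows that the largest index $g(q)$
with $T_{g(q)}(q)=f(q)$ is nondecreasing in $q$. In particular, $f$ consists
of at most $2(s+1)$ linear pieces, each of slope $1$ or $-1$.

Let $\hat f$ be the least concave function on $[0,1]$ that is at least $f$. It
takes values in $[-\eps/2,\eps]$, so on $[1/4,3/4]$ its slope is at most
$6\eps\le1/2$ in absolute value. Consider a linear piece of $f$ inside
$[1/4,3/4]$, of length $\lambda$. On this piece $\hat f-f$ is nonnegative and
monotone, with slope at least $1/2$ in absolute value, so its integral is at
least $\lambda^2/4$. The lengths sum to $1/2$, and the Cauchy--Schwarz
inequality gives
\begin{equation}\label{eq:envelope}
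\int_0^1(\hat f-f)\ge\frac{(1/2)^2}{4\cdot2(s+1)}=\frac1{32(s+1)}.
\end{equation}

\emph{Merging two copies.} Suppose that $2n\le N$. Partition $[0,1]$ into
intervals $[a,b]$ such that $\hat f$ is linear on $[a,b]$ and agrees with $f$
at $a$ and $b$. For $q\in[a,b]$, define
\[
(q_1,q_2)=\begin{cases}
(a,\ 2q-a)&\text{if }q\le(a+b)/2,\\
(2q-b,\ b)&\text{otherwise.}
\end{cases}
\]
Both $q_1$ and $q_2$ are nondecreasing in $q$ on $[0,1]$, and $q_1+q_2=2q$.
The pairs $(g(q_1),g(q_2))$ therefore lie on a monotone lattice path from
$(0,0)$ to $(s,s)$. This path describes an interleaving of the stored items of
two copies of the configuration. For each point $(g,g')$ on the path, gap $g$
of the first copy overlaps gap $g'$ of the second. Merge two copies with this
interleaving, and mark the quantities of the resulting configuration with a
star.

The overlap of the gaps $g$ and $g'$ lies in some gap $g^*$ of the result. We
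claim that
\[
l^*_{g^*}\le\frac{l_g+l_{g'}}2,\qquad u^*_{g^*}\ge\frac{u_g+u_{g'}}2.
\]
Take realizations and queries that attain $l_g$ and $l_{g'}$. Apply increasing
bijections of the line to the two realizations, so that the stored items
interleave as prescribed, the two queries coincide, and all items remain
distinct. This does not change their configurations. Merging them realizes the
new configuration, and the common query lies in gap $g^*$ and has normalized
rank $(l_g+l_{g'})/2$. The claim for $u^*$ is proved in the same way.

Taking $g=g(q_1)$ and $g'=g(q_2)$ in the claim, we get
\[
f^*(q)\ge T^*_{g^*}(q)\ge\frac{T_g(q_1)+T_{g'}(q_2)}2=\frac{f(q_1)+f(q_2)}2 .
\]
Integrating over $[a,b]$ gives
\[
\int_a^bf^*\ge\frac12\left((b-a)\,\frac{f(a)+f(b)}2+\int_a^bf\right)
=\frac12\int_a^b(\hat f+f).
\]
Summing over the intervals and using \eqref{eq:envelope} with $s\le s(n)$, we
obtain
\[
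\int_0^1f^*\ge\int_0^1f+\frac1{64(s(n)+1)}.
\]

\emph{Iterating.} Start from any realizable configuration whose group size is
the least power of $2$ that is at least $1/\eps$, and repeat this doubling as
long as the result has at most $N$ items. The integral of the curve always
lies in $[-\eps/2,\eps]$, so the increments sum to at most $3\eps/2$.
Multiplying by $64$ proves the lemma.
\end{proof}

\end{document}
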